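\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Locate}{\textnormal{\textsc{Locate}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tail}{tail}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Tight Measurement Complexity for Adaptive Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many adaptively chosen linear measurements are needed to estimate
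a vector in $\R^n$ with Euclidean error within a constant factor of its best
$k$-sparse approximation. The answer was known to lie between
$\Omega(k+\log\log n)$ and $O(k\log\log(n/k))$. We show that neither bound is tight
in general. The complexity is
\[
 \Theta\Big(\frac{k\lambda}{\log(2\min\{k,\lambda\})}\Big),
 \qquad\text{where }\lambda=1+\frac{\log\log n}{\log(2k)}.
\]
In particular, $O(k)$ measurements suffice as soon as $k\ge(\log n)^{\Omega(1)}$, and
only then. The algorithm superposes many searches in each measurement, and it reuses
an old measurement once its dominant term has been learned more precisely. The lower
bound limits how often this can happen, through a rank inequality for the posterior
covariance of Gaussian amplitudes.
\end{abstract}

\section{Introduction}

Many estimation problems involve a parameter $x\in\R^n$ that has a few large
coordinates and is accessible only through costly linear measurements. Compressed
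sensing~\cite{CRT,Don} shows that far fewer than $n$ measurements are needed. Since
$x$ is rarely exactly sparse, the standard requirement is the $\ell_2/\ell_2$ guarantee
\begin{equation}\label{eq:goal}
 \norm{\widehat x-x}_2\le(1+\eps)\tail_k(x),
 \qquad \tail_k(x):=\min_{x'\ k\text{-sparse}}\norm{x-x'}_2 .
\end{equation}
For constant $\eps$ and measurements fixed in advance, the optimal number is
$\Theta(k\log(n/k))$~\cite{GLPS,PW11}.

An experimenter can often look at one outcome before designing the next measurement.
Indyk, Price and Woodruff~\cite{IPW} showed that this lowers the cost to
$O(k\log\log(n/k))$. Price and Woodruff~\cite{PW13} then proved that
$\Omega(\log\log n)$ measurements are needed already for $k=1$. How the two
parameters combine has remained open; see Kamath and Price~\cite{KP}. The known
algorithms pay for a separate search for each large coordinate, while the known lower
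bound, $\Omega(k+\log\log n)$, pays for only one search.

\paragraph{Our contributions.}
We close this gap for all $n$ and $k$. For $n\ge3$ and real $k\ge1$, put
\begin{equation}\label{eq:Gamma}
 \lambda(n,k):=1+\frac{\log\log n}{\log(2k)},\qquad
 \Gamma(n,k):=\frac{\lambda(n,k)}{\log\big(2\min\{k,\lambda(n,k)\}\big)} .
\end{equation}
For every fixed $\eps\in(0,1]$, we prove that the adaptive measurement complexity is
$\Theta(k\,\Gamma(n,k))$. At the two ends of the range of $k$, this reads
\[
 \Theta\Big(\frac{k\log\log n}{\log^2(2k)}\Big)\quad\text{if } k\le(\log\log n)^{O(1)},
 \qquad\qquad
 \Theta(k)\quad\text{if } k\ge(\log n)^{\Omega(1)} .
\]
In the second regime, stable recovery costs only a constant factor more than reading
off $k$ coordinates whose positions are known. For general $\eps$, the algorithm makes
$O((k/\eps)\,\Gamma(n,k/\eps))$ measurements. This is $O(k/\eps+\log^\delta n)$ for
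every fixed $\delta>0$. It uses polynomially many arithmetic operations and returns a
$k$-sparse vector.

\paragraph{Related work.}
Adaptive designs for sparse estimation under observation noise were studied by Haupt
et al.~\cite{HBCN} and Malloy and Nowak~\cite{MN}. Arias-Castro, Cand\`es and
Davenport~\cite{ACD} proved limits on such designs, which give a lower bound of order
$k/\eps$ for~\eqref{eq:goal}; see~\cite{PW13}. The algorithm of~\cite{IPW} uses
$O((k/\eps)\log\log(\eps n/k))$ measurements. Nakos et al.~\cite{NSWZ} refined it and
treated other norms, but the term $k\log\log(n/k)$ remained. Kamath and
Price~\cite{KP} gave nearly matching bounds for a constant number $r$ of rounds. In
particular, they showed that $\Omega(k\log^{1/r}(n/k))$ measurements are needed when
$k$ is small enough. We place no limit on the number of rounds.

Our algorithm keeps the outer structure of~\cite{GLPS,IPW}: hash the coordinates into
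buckets, search each bucket, and repeat with fewer buckets. From~\cite{IPW} we also
take the idea that shrinking a candidate set raises the signal-to-noise ratio of the
next measurement. Sending digits at separated power levels and decoding them in turn
is superposition coding~\cite{Cov}. The new step is the delayed cancellation of
real-valued terms, with a schedule that hides the delay.

The lower bound uses spikes in a Gaussian background, as in~\cite{PW13,KP}. It also
uses the standard fact that a Gaussian posterior covariance depends only on the
realized design, even when that design is adaptive. Van Doornmalen et al.~\cite{DMVV}
use the trace of this covariance to prove lower bounds for uniform estimation. We use
the rank of its change over a time window.

\section{Model}\label{sec:model}

\paragraph{Notation.}
Logarithms are natural unless a base is shown, and $\ell:=\log\log n$. For
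$S\subseteq[n]$, the restriction of $x$ to $S$ is $x_S$. The letters $c,C$ denote
positive universal constants.

\paragraph{Adaptive measurement model.}
The vector $x\in\R^n$ is fixed and unknown. At time $t=1,\dots,m$, the learner chooses
$v_t\in\R^n$ as a measurable function of its random seed and of $y_1,\dots,y_{t-1}$,
and it observes $y_t=\langle v_t,x\rangle$. It then outputs $\widehat x\in\R^n$. We
write $m^*(n,k,\eps)$ for the least $m$ such that some learner
achieves~\eqref{eq:goal} with probability at least $2/3$ for every $x$. This is the
model of~\cite{IPW,PW13}.

\paragraph{On sharing a measurement.}
A search for one large coordinate must learn both its location and its amplitude. A
digit of the location is discrete. If the amplitude is known well enough, the digit
can be decoded and subtracted, which exposes weaker signals in the same measurement.
The amplitude is real, so its unknown low-order digits hide whatever lies beneath it.
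They do so only until a better estimate arrives. For example, suppose that
$|b|,|b'|\le1$, that $W$ is large, and that we observe
\[
 y_1=Wa+b,\qquad y_2=W^2a+b'.
\]
The first observation says nothing about $b$. The second improves the estimate of
$a$, and it also reveals $b$ to within $1/W$, because $y_1-y_2/W=b-b'/W$. One new
measurement has thus advanced two searches. The new estimate of $b$ may in turn uncover
a third quantity in an even older measurement.

\paragraph{Exactly sparse vectors.}
If $\tail_k(x)=0$, then~\eqref{eq:goal} demands exact recovery. Let $x$ be standard
Gaussian on the first $k$ coordinates and zero elsewhere. After fewer than $k$
measurements, its conditional law is a Gaussian of positive rank, so exact recovery
has probability zero. Hence
\begin{equation}\label{eq:trivial}
 m^*(n,k,\eps)\ge k .
\end{equation}

\section{Adaptive sparse recovery}\label{sec:main}

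\begin{theorem}[Adaptive measurement complexity]\label{thm:main}
There are universal constants $c,C>0$ such that, for all $n\ge3$, $1\le k\le n$ and
$0<\eps\le1$,
\[
 c\,k\,\Gamma(n,k)\ \le\ m^*(n,k,\eps)\ \le\ C\,\frac k\eps\,\Gamma\Big(n,\frac k\eps\Big).
\]
For fixed $\eps$, it follows that $m^*(n,k,\eps)=\Theta_\eps(k\,\Gamma(n,k))$.
\end{theorem}

Relative to $k\log\log n$, the theorem saves two logarithmic factors. The factor
$\log(2k)$ comes from sharing the measurements of amplitudes. The factor
$\log(2\min\{k,\lambda\})$ comes from sharing the measurements of locations. The lower
bound treats these two savings in turn.

\subsection{Upper bound}\label{sec:upper}

The main component is a procedure $\Locate(V,K)$. Given $V\subseteq[n]$ and an integer
$K\ge4$, it returns at most $K$ coordinates of $V$.

\paragraph{Parameters and buckets.}
Let $Q_1\ge16$ be a universal integer, to be fixed in Lemma~\ref{lem:spread}. Set
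\begin{gather*}
 L=\big\lceil\tfrac12\log_2K\big\rceil,\qquad
 M=32\Big\lceil\sqrt{\min\{K,\lambda(n,K)\}}\Big\rceil,\\
 M_i=\min\{M,2^{i+4}\},\qquad T_i=64M_i,\qquad Q_{i+1}=Q_i^{M_i}\qquad(i\ge1).
\end{gather*}
Let $R$ be the least $i\ge1$ with $Q_{i+1}\ge n$.

Place each $u\in V$ independently in a uniformly random bucket among $B_1,\dots,B_K$.
For each $j$, spend one measurement on $\nu_j=|\sum_{u\in B_j}g_ux_u|$, where the
$g_u$ are independent $\N(0,1)$ variables. Discard the bucket if $\nu_j=0$. Otherwise
put $z_u=x_u/\nu_j$ for $u\in B_j$. Since the $\nu_j$ are known, we can measure any
linear function of $z$.

\paragraph{The search in one bucket.}
Bucket $j$ goes through stages $i=1,\dots,R$, with candidate sets
$B_j=S_1\supseteq S_2\supseteq\cdots$. We omit $j$ from the notation. Each stage
requests several linear functions of $z$, called \emph{layers}. For a layer with true
value $w$, the bucket receives an approximate \emph{reading} $\widetilde w$, defined
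in the next paragraph. It later produces a more accurate \emph{final estimate}
$\widehat w$. Stage $i$ has two parts, and all their random coefficients are fresh and
independent.

\begin{enumerate}
\item \emph{Amplitude.} Draw uniform signs $s_u$ and request the layer
\[
 w=Q_i^7\sum\nolimits_{u\in S_i}s_uz_u .
\]
Set $\widehat\alpha_i=|\widetilde w|/Q_i^7$. If $\widehat\alpha_i<1/Q_i$, the bucket
\emph{retires} and requests no further layers. If it retires, or if $L$ divides $R-i$,
spend one measurement on this layer alone and set $\widehat w=w$. Otherwise, wait until
$\widehat\alpha_{i+1}$ is known and set
\begin{equation}\label{eq:late}
 \widehat w=\sgn(\widetilde w)\,Q_i^7\,\widehat\alpha_{i+1}.
\end{equation}

\item \emph{Digits.} For $d=1,\dots,T_i$, draw each $h_d(u)$ uniformly from
$\{\pm1,\dots,\pm Q_i\}$ and request the layer
\[
 w=Q_i^3\sum\nolimits_{u\in S_i}h_d(u)z_u .
\]
Let $\widehat h_d$ be an integer nearest to $\widetilde w/(Q_i^3\widehat\alpha_i)$,
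and set $\widehat w=Q_i^3\widehat\alpha_i\widehat h_d$. Then put
\[
 S_{i+1}=\{u\in S_i:\ |h_d(u)|=|\widehat h_d|\text{ for all }d\le T_i\}.
\]
\end{enumerate}
A bucket that completes stage $R$ with $S_{R+1}\neq\emptyset$ returns one element of
$S_{R+1}$.

\paragraph{The schedule.}
A shared measurement is a sum of layers with distinct stages. A layer is \emph{above}
another if they lie in the same measurement and it has the larger stage. The reading
of a layer is the measured value minus the final estimates of all layers above it.

Group the stages by the value of $\lfloor(R-i)/L\rfloor$. This gives
$G=\lceil R/L\rceil$ groups of consecutive stages. Define
\[
 e(i)=(R-i)\bmod L,\qquad o_1=0,\qquad o_{i+1}=o_i+2^{e(i)} .
\]
Step $t=1,2,\dots$ consists of the following actions. Buckets that are discarded,
retired or outside $[K]$ are ignored, and empty sums are not measured.
\begin{itemize}
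\item[(a)] For each group, measure the sum, over the stages $i$ in the group, of the
stage-$i$ amplitude layer of bucket $t-o_i$.
\item[(b)] For each stage $i$, read the stage-$i$ amplitude layer of bucket
$t+1-o_{i+1}$. Measure it alone if part 1 calls for this.
\item[(c)] For each $d\le64M$, measure the sum, over all stages $i$ with $T_i\ge d$, of
the $d$-th stage-$i$ digit layer of bucket $t+1-o_{i+1}$. Decode these layers in
decreasing order of $i$.
\end{itemize}

An amplitude layer is thus read $2^{e(i)}-1$ steps after it is measured. The delay
roughly doubles from each layer to the one below, which is why a group has only
$O(\log K)$ stages. The next lemma is proved in Appendix~\ref{app:schedule}.

\begin{lemma}[Schedule]\label{lem:schedule}
Every quantity is available when it is needed, and $\Locate(V,K)$ makes at most
$CK\,\Gamma(n,K)$ measurements.
\end{lemma}

\paragraph{Correctness.}
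A bucket may contain several large coordinates or none, and it may decode incorrectly.
We must show that it rarely damages the buckets with which it shares measurements.

Let $u_i$ maximize $|z_u|$ over $S_i$, with ties broken by index. Put
$\alpha_i=|z_{u_i}|$ and $\rho_i=\sum_{u\in S_i\setminus\{u_i\}}z_u^2$. Both are zero
if $S_i$ is empty or stage $i$ is not reached. The \emph{noise} of a stage-$i$ layer is
its value minus the term of $u_i$. Such a layer is
\begin{itemize}
\item \emph{quiet} if its noise has absolute value at most $1/(4Q_i)$, and the sum of
the layers below it has absolute value at most $Q_i$;
\item \emph{clean} if $|w-\widehat w|\le1/Q_i$.
\end{itemize}
The pair $(j,i)$ is \emph{good} if every stage-$i$ layer of bucket $j$ is quiet and has
only clean layers above it. A pair with no layers is good. This includes $(j,R+1)$.

\begin{lemma}[Decoding]\label{lem:decode}
Suppose that bucket $j$ reaches stage $i\le R$ and that $(j,i)$ is good. Then
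$|\widehat\alpha_i-\alpha_i|\le2Q_i^{-6}$, and $u_{i+1}=u_i$ unless the bucket retires
at stage $i$. If $(j,i+1)$ is also good, then all stage-$i$ layers of bucket $j$ are
clean.
\end{lemma}

This is a direct calculation; see Appendix~\ref{app:decode}. The next lemma makes no
assumption on the contents of the buckets.

\begin{lemma}[Failures do not spread]\label{lem:spread}
Condition on any partition into buckets, and let
$p_i=\max_j\PP((j,i)\text{ is not good})$. If $Q_1$ is a large enough universal
constant, then $\sum_{i\ge2}p_i\le10^{-4}$.
\end{lemma}

\begin{proof}[Proof sketch]
The digits of stage $i-1$ split the candidates into so many cells that, with high
probability, \emph{every} cell is one coordinate plus a negligible remainder. The
layers of stage $i$ are therefore likely to be quiet even if the wrong cell was chosen.
As a result, failures pass only from higher stages to lower ones. The number of routes
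grows exponentially with the stage, while the probability of a new failure decays
doubly exponentially. See Appendix~\ref{app:spread}.
\end{proof}

\begin{proposition}[Locating large coordinates]\label{prop:locate}
There is a universal $\gamma\in(0,1)$ with the following property. Let $u^*\in V$
satisfy $x_{u^*}\ne0$, and suppose that some $E\subseteq V$ satisfies
\[
 |E|\le\gamma K\qquad\text{and}\qquad\norm{x_{V\setminus E}}_2^2\le\gamma Kx_{u^*}^2 .
\]
Then $\Locate(V,K)$ returns $u^*$ with probability at least $0.99$.
\end{proposition}

The proof is in Appendix~\ref{app:locate}. To obtain the upper bound of
Theorem~\ref{thm:main}, we call \Locate{} with $K$ of order $k/\eps$, remove the
coordinates found, halve $K$, and repeat. Appendix~\ref{app:upper} gives the details.

\subsection{Lower bound}\label{sec:lower}

It is enough to treat $\eps=1$. Put $m=m^*(n,k,1)+1$. If $n$ is bounded or $k>\log n$,
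then $\Gamma(n,k)=O(1)$ and~\eqref{eq:trivial} suffices. If $m>k\ell$, we are also done,
since $\Gamma(n,k)=O(\ell)$. We may therefore assume that
\begin{equation}\label{eq:range}
 n\text{ is large},\qquad k\le\log n,\qquad \mu:=m/k\in[1,\ell].
\end{equation}
All $o(1)$ terms below tend to zero as $n\to\infty$, uniformly in everything else. Put
$\theta_0=\lceil\sqrt{\log n}\,\rceil$. Every fixed power of $\log n$ is then
$e^{o(\theta_0)}$.

\paragraph{The prior.}
Use $k$ blocks of $N=\lfloor n/k\rfloor$ coordinates, and let $\sigma=\log^3n$. Block
$j$ has a uniform location $U_j\in[N]$ and an amplitude $A_j\sim\N(0,1)$. In the
\emph{noisy model}, a deterministic learner chooses unit vectors
$v_t\in\R^{[k]\times[N]}$ as functions of $y_{<t}$, and observes
\begin{equation}\label{eq:noisy}
 y_t=\sum\nolimits_{j=1}^k\phi_{tj}A_j+\xi_t,\qquad
 \phi_{tj}=\sigma\sqrt N\,v_t(j,U_j),\qquad \xi_t\sim\N(0,1).
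\end{equation}
All the variables $U_j,A_j,\xi_t$ are independent.

Fix $J\subseteq[k]$. Let $\Phi_{t,J}$ be the matrix $(\phi_{sj})_{s\le t,\,j\in J}$, and
let $\Phi_{t,j}$ be the column $(\phi_{sj})_{s\le t}$. For every $j\in[k]$, define the
\emph{location level} and the \emph{amplitude level} by
\[
 b_j(t)=\log\big(1+\norm{\Phi_{t,j}}_2^2\big),\qquad
 a_j(t)=\log\Big(1+\Phi_{t,j}^\top
 \big(I+\Phi_{t,J\setminus\{j\}}\Phi_{t,J\setminus\{j\}}^\top\big)^{-1}\Phi_{t,j}\Big),
\]
with $a_j(0)=b_j(0)=0$. The location level records how strongly the measurements have
concentrated on $U_j$. For the amplitude level, the Schur complement formula gives
\begin{equation}\label{eq:schur}
 e^{-a_j(t)}=\Big[\big(I+\Phi_{t,J\cup\{j\}}^\top\Phi_{t,J\cup\{j\}}\big)^{-1}\Big]_{jj}.
\end{equation}
This is the posterior variance of $A_j$ when all locations, and the amplitudes outside
$J\cup\{j\}$, are known. Both levels are nondecreasing in $t$, and $a_j\le b_j$.

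\begin{lemma}[Reduction]\label{lem:reduce}
There is a learner in the noisy model for which the event
$\mathcal S=\{b_j(m)\ge\log n\text{ for all }j\}$ has probability at least $3/5$.
\end{lemma}

See Appendix~\ref{app:reduce} for the proof. We fix this learner from now on.

\paragraph{The cost of amplitudes.}
For integers $0\le s<t\le m$, say that block $j$ is \emph{refreshed} in the window
$(s,t]$ if
\[
 a_j(t)>b_j(s)+2\log k .
\]
This means that, by time $t$, its amplitude is known more precisely than the first $s$
measurements could have shown even without interference. Let $f_j$ be the largest
number of disjoint windows in which $j$ is refreshed.

\begin{lemma}[Few refreshes]\label{lem:windows}
For every $J$ and every transcript, $\sum_{j\in J}f_j\le49\,m\log_2(2k)$.
\end{lemma}

\begin{proof}[Proof sketch]
Over a window of length $g$, the posterior covariance changes by a matrix of rank at
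most $g$. Hence at most $g$ blocks of $J$ are refreshed in that window. Each dyadic
range of window lengths up to $k$ then contributes $O(m)$. See
Appendix~\ref{app:windows}.
\end{proof}

\paragraph{The need for amplitudes.}
We next show that location levels cannot run far ahead of amplitude levels. This part
of the argument concerns the blocks \emph{outside} $J$.

\begin{lemma}[Change of measure]\label{lem:change}
Fix $J$, a nonempty set $D\subseteq[k]\setminus J$, and times $t_j\in[m]$ for $j\in D$,
with maximum $t_*$. Fix also reals $\omega_1,\dots,\omega_{t_*-1}\ge\theta_0$ and
$\beta$. Let $\mathcal E$ be the event that every $j\in D$ satisfies
\[
 |A_j|\le\log n,\qquad a_j(s)\le\omega_s\ \text{ for all }1\le s<t_j,\qquad
 b_j(t_j)\ge\beta .
\]
Then $\PP(\mathcal E)\le\exp\big(2\sum_{s<t_*}\omega_s-|D|(\beta-\theta_0)\big)$.
\end{lemma}

\begin{proof}[Proof sketch]
Integrate out the amplitudes in $J$ and whiten the observations. A block with a low
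amplitude level now has a small coefficient. All such blocks can be deleted at once if
we enlarge the noise, and the cost in likelihood is paid only once per measurement. In
the resulting process, the first $t_j$ measurement vectors do not depend on $U_j$. See
Appendix~\ref{app:change}.
\end{proof}

For the lower bound, we redefine
\[
 M=10^4\min\{\mu,k\}^2,\qquad \theta_i=M^i\theta_0,\qquad
 R=\max\{i:\theta_i\le\log n\}.
\]
Since $\log M=O(\log\ell)$, we have $R\ge\ell/(3\log M)$ for large $n$. For $0\le i<R$,
let $\tau_{ji}$ be the first $t\in[m]$ with $a_j(t)>\theta_i$, or $m$ if there is none.
Call $(j,i)$ \emph{regular} if $b_j(\tau_{ji})\le\theta_{i+1}/2$.

\begin{lemma}[Most pairs are regular]\label{lem:regular}
For every fixed $J$, with probability $1-o(1)$, at most $kR/10$ pairs $(j,i)$ with
$j\notin J$ are irregular.
\end{lemma}

The proof is in Appendix~\ref{app:regular}. On $\mathcal S$, any two consecutive
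regular indices of a block give a window in which it is refreshed.
Lemma~\ref{lem:regular} thus forces many refreshes outside $J$, while
Lemma~\ref{lem:windows} permits few inside $J$. The levels of block $j$ do not depend on
whether $j\in J$, so a random choice of $J$ lets us compare the two counts. This yields
$kR=O(m\log(2k))$, from which the lower bound of Theorem~\ref{thm:main} follows; see
Appendix~\ref{app:lower}.

\section{Open directions}

Theorem~\ref{thm:main} is tight for fixed $\eps$. We have not determined the joint
dependence on $n$ and $\eps$ when $k/\eps=(\log n)^{o(1)}$. Our schedule also uses a
number of rounds that is at least linear in $k$, and the fewest rounds compatible with
$O(k)$ measurements is unknown. Finally, the algorithm has constant failure
probability. It would be useful to know how small this probability can be made with
$O(k)$ measurements.

\appendix

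\section{Tools for the two bounds}

\begin{lemma}[All cells are nearly one-sparse]\label{lem:cells}
Assign the coordinates of a vector $z$ independently and uniformly to $q$ cells. For a
nonempty cell $S$, let $\rho(S)=\sum_{u\in S}z_u^2-\max_{u\in S}z_u^2$, and let
$\rho(\emptyset)=0$. Then $\E\max_S\rho(S)\le\norm z_2^2/\sqrt q$.
\end{lemma}

\begin{proof}
For each cell $S$, summing over ordered pairs gives
\[
 \sum_{u\ne u'\in S}z_u^2z_{u'}^2=\sum_{u\in S}z_u^2\big(\norm{z_S}_2^2-z_u^2\big)
 \ge\norm{z_S}_2^2\,\rho(S)\ge\rho(S)^2 .
\]
Two distinct coordinates share a cell with probability $1/q$. Hence
$\E\sum_S\rho(S)^2\le\norm z_2^4/q$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}[Absorbing a shift]\label{lem:shift}
Let $\varphi$ be the standard normal density. If $\varsigma\ge2$ and
$|\delta|\le\varsigma/2$, then
$\varphi(r-\delta)\le\varsigma^2\cdot\varsigma^{-1}\varphi(r/\varsigma)$ for all
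$r\in\R$.
\end{lemma}

\begin{proof}
The ratio of $\varphi(r-\delta)$ to $\varsigma^{-1}\varphi(r/\varsigma)$ is
$\varsigma\exp\big(r^2/(2\varsigma^2)-(r-\delta)^2/2\big)$. The maximum of the exponent
over $r$ is $\delta^2/(2(\varsigma^2-1))\le1/6$. Finally, $e^{1/6}\le\varsigma$.
\end{proof}

\section{Omitted proofs of Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

Bucket $j$ reads its stage-$i$ amplitude layer at step $j+o_{i+1}-1$, and it decodes its
digits in the same step. So $S_{i+1}$ is known at step $j+o_{i+1}$, when the next
amplitude layer is measured. Decoding a digit layer needs only $\widehat\alpha_i$ and
the final estimates above it, which have just been computed.

Now consider an amplitude measurement made at step $t$, and two of its layers, with
stages $i<i'$. Write $e'=e(i')$, so that $e(i)\ge e'+1$. The lower layer is read no
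earlier than step $t+2^{e'+1}-1$. If $e'=0$ or its bucket retires at stage $i'$, the
upper layer is measured alone at step $t+2^{e'}-1$. Otherwise $e(i'+1)=e'-1$, and its
final estimate~\eqref{eq:late} is known at step $t+2^{e'}+2^{e'-1}-1$. In both cases
this happens strictly before the lower layer is read.

We turn to the count. Normalization and retirement use at most $2K$ measurements. Each
group has one stage with $e(i)=0$, which uses at most $K$ separate measurements. Within
a group, the numbers $2^{e(i)}$ sum to less than $2^L$. So each group uses at most
$K+2^L$ shared amplitude measurements, and there are at most $K+G2^L$ steps. The total
is at most
\[
 2K+G(2K+2^L)+64M(K+G2^L)=O\big(K(G+M)\big),
\]
because $2^L\le2\sqrt K$ and $M\le64\sqrt K$.

Since $M_i=M$ for $i\ge\log_2M$, we have $\log Q_{i+1}\ge M^{i-\log_2M}$. Therefore
$R\le1+\log_2M+\ell/\log M$. Write $\lambda=\lambda(n,K)$. As $\log_2M\le L+6$ and
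$L=\Theta(\log(2K))$, we obtain $G=O(1+\lambda/\log M)$. Also $M=O(\sqrt\lambda)$.
Finally, $\log M\ge\frac12\log(2\min\{K,\lambda\})$ and
$\Gamma(n,K)\ge\lambda/\log(2\lambda)\ge c\sqrt\lambda$. Hence $G+M=O(\Gamma(n,K))$.\qed

\subsection{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

Write $Q=Q_i$. For a stage-$i$ layer of bucket $j$, the difference $\widetilde w-w$ is
the sum of the layers below it plus the errors of the final estimates above it. Since
$(j,i)$ is good,
\begin{equation}\label{eq:read}
 |\widetilde w-w|\le Q+\sum\nolimits_{i'>i}1/Q_{i'}\le Q+\tfrac12 .
\end{equation}
The reading of the amplitude layer is therefore within $2Q$ of $Q^7s_{u_i}z_{u_i}$, or
of $0$ if $S_i$ is empty. This gives $|\widehat\alpha_i-\alpha_i|\le2Q^{-6}$. If the
bucket retires, its only stage-$i$ layer is measured alone and is clean.

Suppose that it does not retire. Then $\widehat\alpha_i\ge1/Q$, so the amplitude reading
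has absolute value at least $Q^6>2Q$. Hence $S_i\ne\emptyset$, and this reading has the
sign of $s_{u_i}z_{u_i}$. For the $d$-th digit layer, put $h^*=h_d(u_i)\sgn(z_{u_i})$.
Its value $w$ satisfies
\[
 |w-Q^3\widehat\alpha_ih^*|\le Q^4\cdot2Q^{-6}+\frac1{4Q}\le\frac1Q .
\]
By~\eqref{eq:read}, we get
$|\widetilde w-Q^3\widehat\alpha_ih^*|\le2Q<Q^2/2\le Q^3\widehat\alpha_i/2$. Thus
$\widehat h_d=h^*$, and the layer is clean. It follows that $u_i\in S_{i+1}$, so
$u_{i+1}=u_i$ and $\alpha_{i+1}=\alpha_i$.

It remains to treat an amplitude layer that is estimated by~\eqref{eq:late}. If
$(j,i+1)$ is good, the first paragraph gives
$|\widehat\alpha_{i+1}-\alpha_i|\le2Q_{i+1}^{-6}$. The sign in~\eqref{eq:late} is
correct, so
\[
 |w-\widehat w|\le2Q^7Q_{i+1}^{-6}+\frac1{4Q}\le\frac1Q .
\]
This layer is therefore clean as well.\qed

\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

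Let $Z_j=\norm{z_{B_j}}_2$, with $Z_j=0$ for a discarded bucket. If $x_{B_j}\ne0$, then
$1/Z_j$ is the absolute value of a standard normal variable. Hence
\begin{equation}\label{eq:Z}
 \PP(Z_j>r)\le1/r\qquad\text{for all }r>0 .
\end{equation}
Fix $i\ge2$, write $Q=Q_i$, and consider one stage-$i$ layer of bucket $j$. We bound
the probability that it is requested and is not quiet. Layers that are never requested
count as zero.

\emph{The noise.} The absolute values of the stage-$(i-1)$ coefficients $h_d(u)$ split
$S_{i-1}$ at random into $Q_{i-1}^{T_{i-1}}=Q^{64}$ cells. Whatever digits are decoded,
$S_i$ is one of these cells or is empty. Lemma~\ref{lem:cells}, applied conditionally
on the past, gives $\E[\rho_i\mid Z_j]\le Z_j^2Q^{-32}$.

The coefficients of our layer are fresh, independent, centered and bounded by $Q^7$.
Its noise $\eta$ thus satisfies $\E[\eta^2\mid Z_j]\le Q^{14}Z_j^2Q^{-32}$.
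Using~\eqref{eq:Z} with $r=Q^{1/8}$, and then Markov's inequality, we get
\[
 \PP\big(|\eta|>1/(4Q)\big)\le Q^{-1/8}+16\,Q^{2+14+1/4-32}\le2Q^{-1/8}.
\]

\emph{The layers below.} The schedule determines their stages and buckets, and there
are fewer than $i\le Q^{1/2}$ of them. If $w'$ is such a layer, from bucket $j'$, then
$\E[w'^2\mid Z_{j'}]\le Q_{i-1}^{14}Z_{j'}^2\le Q^{1/2}Z_{j'}^2$, since $M_{i-1}\ge32$.
Therefore
\[
 \PP(|w'|>Q^{1/2})\le Q^{-1/8}+Q^{1/2+1/4-1}\le2Q^{-1/8}.
\]

Together, these estimates show that our layer fails to be quiet with probability at
most $2iQ^{-1/8}$. Stage $i$ has at most $1+T_i\le2^{i+11}$ layers. So all stage-$i$
layers of bucket $j$ are quiet, except with probability at most
\[
 q_i:=2^{i+12}\,i\,Q_i^{-1/8}.
\]

\emph{The layers above.} Fix any $i\ge1$ and $i'>i$. The stage-$i'$ layers above the
stage-$i$ layers of bucket $j$ come from at most two buckets. These are
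$j+o_i-o_{i'}$ for the amplitude and $j+o_{i+1}-o_{i'+1}$ for the digits. By
Lemma~\ref{lem:decode},
\begin{equation}\label{eq:above}
 \PP\big(\text{some layer above a layer of $(j,i)$ is not clean}\big)
 \le2\sum_{i'>i}(p_{i'}+p_{i'+1})\le4\pi_{i+1},
\end{equation}
where $\pi_i:=\sum_{i'\ge i}p_{i'}$.

For $i\ge2$, we conclude that $p_i\le q_i+4\pi_{i+1}$, that is,
$\pi_i\le q_i+5\pi_{i+1}$. Since $\pi_{R+1}=0$ and $Q_i\ge Q_1^{32^{i-1}}$,
\[
 \pi_2\le\sum_{i\ge2}5^{i-2}\,2^{i+12}\,i\,Q_1^{-32^{i-1}/8}.
\]
The right-hand side depends only on $Q_1$, and it tends to zero as $Q_1\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:locate}}\label{app:locate}

The constant $Q_1$ is now fixed. Choose $\gamma$ so small that
\[
 \gamma+\sqrt\gamma\le10^{-3}\qquad\text{and}\qquad
 2^{12}\cdot16\,Q_1^{16}\cdot10^6\sqrt\gamma\le10^{-3}.
\]
Let $j$ be the bucket of $u^*$. It contains an element of $E\setminus\{u^*\}$ with
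probability at most $\gamma$. The expected sum of $x_u^2$ over
$u\in B_j\setminus(E\cup\{u^*\})$ is at most $\gamma x_{u^*}^2$. So, except with
probability $\gamma+\sqrt\gamma$,
\[
 \norm{x_{B_j\setminus\{u^*\}}}_2^2\le\sqrt\gamma\,x_{u^*}^2 .
\]
Condition on such a partition. Then $u_1=u^*$, $\alpha_1\ge Z_j/2$ and
$\rho_1\le\sqrt\gamma\,Z_j^2$. We exclude four further events.
\begin{enumerate}
\item $Z_j\notin[1/4,10^3]$. By~\eqref{eq:Z} and the normal tail bound, this has
probability at most $2\cdot10^{-3}$.
\item $Z_j\le10^3$, and some stage-$1$ layer of bucket $j$ is not quiet. There are at
most $2^{12}$ such layers, and nothing lies below them. Given $Z_j\le10^3$, the noise of
each has second moment at most $Q_1^{14}\cdot10^6\sqrt\gamma$. By Markov's inequality
and the choice of $\gamma$, the probability is at most $10^{-3}$.
\item Some layer above a layer of $(j,1)$ is not clean, or some $(j,i)$ with $i\ge2$ is
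not good. By~\eqref{eq:above} and Lemma~\ref{lem:spread}, this has probability at most
$5\pi_2\le10^{-3}$.
\item $u^*\in S_R$, and another element of $S_R$ falls in the same cell at stage $R$.
This has probability at most $nQ_{R+1}^{-64}\le Q_1^{-63}\le10^{-3}$.
\end{enumerate}
Outside these events, every pair $(j,i)$ is good. By induction,
Lemma~\ref{lem:decode} gives $u_i=u^*$ and
$\widehat\alpha_i\ge1/8-2Q_i^{-6}\ge1/Q_i$ at every stage. The bucket thus never
retires, and $S_{R+1}=\{u^*\}$. The excluded probabilities sum to less than $0.01$.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

Put $\kappa=k/\eps$, $r_*=\lfloor\log_8k\rfloor$ and $V_0=[n]$. For $r=0,\dots,r_*$, run
$\Locate(V_r,K_r)$ with fresh randomness and $K_r=\lceil8\kappa2^{-r}/\gamma\rceil$.
Remove the returned coordinates from $V_r$ to obtain $V_{r+1}$. Finally, measure each
returned coordinate directly, and let $\widehat x$ keep the (at most) $k$ largest in
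absolute value.

\emph{Cost.} Since $2^r\le k^{1/3}$, we have
$8\kappa^{2/3}\le K_r\le9\kappa2^{-r}/\gamma$. Thus $\log(2K_r)=\Theta(\log(2\kappa))$,
and~\eqref{eq:Gamma} gives $\Gamma(n,K_r)=\Theta(\Gamma(n,\kappa))$. By
Lemma~\ref{lem:schedule}, the total number of measurements is
$O(\kappa\,\Gamma(n,\kappa))$.

\emph{Error.} Let $H$ index the $k$ largest coordinates of $x$ in absolute value. Put
$\zeta=\tail_k(x)^2$ and $\zeta_r=2^r\zeta/(4\kappa)$. Starting from $H_0=H$, define
\[
 E_r=\{u\in H_r:x_u^2>\zeta_r\},\qquad H_{r+1}=E_r\cap V_{r+1}.
\]
Let $\mathcal G_r$ be the event that $|H_s|\le k8^{-s}$ for all $s\le r$. It is
determined before call $r$. On $\mathcal G_r$,
\begin{equation}\label{eq:dropped}
 \sum_{s\le r}\norm{x_{H_s\setminus E_s}}_2^2\le\sum_{s\ge0}k8^{-s}\zeta_s\le\eps\zeta .
\end{equation}
Every element of $V_r\setminus E_r$ lies outside $H$ or in some $H_s\setminus E_s$ with
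$s\le r$. On $\mathcal G_r$, we therefore have
$\norm{x_{V_r\setminus E_r}}_2^2\le2\zeta\le\gamma K_r\zeta_r$ and $|E_r|\le\gamma K_r$.
By Proposition~\ref{prop:locate}, call $r$ returns each element of $E_r$ with
conditional probability at least $0.99$.

Induction now gives $\E[|H_{r+1}|\one_{\mathcal G_r}]\le k\,100^{-(r+1)}$. By Markov's
inequality, $\PP(\mathcal G_r\setminus\mathcal G_{r+1})\le0.08^{r+1}$. So
$\mathcal G_{r_*+1}$ holds with probability at least $0.9$. On this event $H_{r_*+1}$ is
empty, and every coordinate of $H$ that was never returned is counted
in~\eqref{eq:dropped} with $r=r_*$. Keeping the $k$ largest returned coordinates is at
least as good as keeping those that lie in $H$. Hence
$\norm{\widehat x-x}_2^2\le(1+\eps)\zeta$, which implies~\eqref{eq:goal}.\qed

\section{Omitted proofs of Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

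Let $x=x^\circ+g$, where $x^\circ$ has the entry $\sigma\sqrt NA_j$ at position
$(j,U_j)$ for each $j$ and is zero elsewhere, and $g\sim\N(0,I_{kN})$ is independent.
The remaining $n-kN$ coordinates are zero. Take a learner that attains
$m^*(n,k,1)=m-1$. Fix its seed so that it succeeds with probability at least $2/3$
under this prior.

By Gram--Schmidt, we may assume that its measurement vectors are orthonormal vectors in
$\R^{kN}$. Given $U$, $A$ and $y_{<t}$, the component of $g$ orthogonal to
$v_1,\dots,v_{t-1}$ is then standard Gaussian on that subspace. So
$\langle v_t,g\rangle$ is conditionally $\N(0,1)$, and $(U,A,y_{<m})$ has the same law
as in~\eqref{eq:noisy}.

Since $\tail_k(x)\le\norm g_2$, success implies
$\norm{\widehat x-x^\circ}_\infty\le3\norm g_2$. With probability $1-o(1)$, we have
$\norm g_2\le2\sqrt{kN}$. Also, $\sigma|A_j|>12\sqrt k$ for all $j$, except with
probability $12k^{3/2}/\sigma=o(1)$. When all these events hold, every spike exceeds
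$6\norm g_2$ in absolute value. The position $\widehat U_j$ of the largest entry of
$|\widehat x|$ in block $j$ is then $U_j$.

In the noisy model, append a last unit vector $v_m$ with the entry $k^{-1/2}$ at each
position $(j,\widehat U_j)$. With probability at least $2/3-o(1)\ge3/5$, we get
$\phi_{mj}^2=\sigma^2N/k\ge n$ for all $j$.\qed

\subsection{Proof of Lemma~\ref{lem:windows}}\label{app:windows}

Let $F$ be the set of blocks of $J$ that are refreshed in $(s,t]$. We first show that
\begin{equation}\label{eq:rank}
 |F|\le t-s .
\end{equation}
Assume that $F\ne\emptyset$. Put $P_r=I+\Phi_{r,J}^\top\Phi_{r,J}$ and
$\Sigma_r=P_r^{-1}$. Let $\Delta$ be the diagonal matrix with
$\Delta_{jj}^2=(P_s)_{jj}=e^{b_j(s)}$. The positive definite matrix
$\Delta^{-1}P_s\Delta^{-1}$ has trace at most $k$. Hence
$\Delta\Sigma_s\Delta\succeq I/k$.

For $j\in F$, equation~\eqref{eq:schur} gives
$(\Delta\Sigma_t\Delta)_{jj}=e^{b_j(s)-a_j(t)}<k^{-2}$. The principal submatrix of
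$\Delta\Sigma_t\Delta$ on $F$ thus has trace, and so largest eigenvalue, less than
$1/k$. It follows that the principal submatrix of $\Delta(\Sigma_s-\Sigma_t)\Delta$ on
$F$ is positive definite. But $\Sigma_s-\Sigma_t=\Sigma_s(P_t-P_s)\Sigma_t$ has rank at
most $t-s$. This proves~\eqref{eq:rank}.

For each $j\in J$, fix $f_j$ disjoint windows in which it is refreshed. A block has at
most $m/k$ windows that are longer than $k$, so there are at most $m$ of these in
total.

Next fix an integer $0\le p\le\lceil\log_2k\rceil$, and consider the windows with
length in $(2^{p-1},2^p]$. Each lies in one of the at most $m/2^p+1$ intervals
\[
 I_q=\big(q2^p,\ \min\{m,(q+2)2^p\}\big],\qquad q=0,1,\dots,\lceil m/2^p\rceil-1 .
\]
The levels are monotone, so a block that is refreshed in a window is also refreshed in
any larger window. By~\eqref{eq:rank}, at most $2^{p+1}$ blocks have a window inside
$I_q$. Each of them has at most four disjoint windows of this length there. The number
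of windows for this value of $p$ is therefore at most
\[
 (m/2^p+1)\cdot2^{p+1}\cdot4\le24m,
\]
since $2^p\le2k\le2m$. Altogether,
$\sum_{j\in J}f_j\le m+24m(\log_2k+2)\le49\,m\log_2(2k)$.\qed

\subsection{Proof of Lemma~\ref{lem:change}}\label{app:change}

Write $y=(y_s)_{s<t_*}$ and $A_{J^c}=(A_j)_{j\notin J}$. Since $v_t$ is a function of
$y_{<t}$, the event $\mathcal E$ is determined by $(U,A_{J^c},y)$.

\emph{The true density.} Given $(U,A)$, the density of $y$ is
$\prod_s\varphi(y_s-\sum_j\phi_{sj}A_j)$. At a fixed point $y$, the coefficients
$\phi_{sj}$ do not depend on $A$. So we can integrate out $(A_j)_{j\in J}$ as if the
design were fixed. Let $W$ be the lower triangular Cholesky factor of
$I+\Phi_{t_*-1,J}\Phi_{t_*-1,J}^\top$. Put $\bar y=W^{-1}y$ and
$(\bar\phi_{sj})_{s<t_*}=W^{-1}\Phi_{t_*-1,j}$. The density of $y$ given $(U,A_{J^c})$
is then
\[
 p(y)=\prod_{s<t_*}\frac1{W_{ss}}\,
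 \varphi\Big(\bar y_s-\sum_{j\notin J}\bar\phi_{sj}A_j\Big).
\]
The leading $s\times s$ block of $W$ is the Cholesky factor of
$I+\Phi_{s,J}\Phi_{s,J}^\top$. This has three consequences.
\begin{itemize}
\item $W_{ss}$ and $\bar y_s-y_s/W_{ss}$ are functions of $y_{<s}$ and
$(U_{j'})_{j'\in J}$.
\item $\bar\phi_{sj}$ is a function of these variables and $U_j$.
\item For $j\notin J$, we have $e^{a_j(s)}=1+\sum_{r\le s}\bar\phi_{rj}^2$.
\end{itemize}

\emph{The reference density.} Let $D_s=\{j\in D:s<t_j\}$, and define
\[
 q(y)=\prod_{s<t_*}\frac{e^{-\omega_s}}{W_{ss}}\,
 \varphi\Big(e^{-\omega_s}\Big[\bar y_s-\sum_{j\notin J\cup D_s}\bar\phi_{sj}A_j\Big]\Big).
\]
Each factor is a Gaussian density in $y_s$ given $y_{<s}$, so $q$ is a probability
density. Let $\QQ$ be the law under which $(U,A_{J^c})$ follows the prior and $y$ has
conditional density $q$.

On $\mathcal E$, the terms deleted at time $s$ satisfy
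\[
 \Big|\sum_{j\in D_s}\bar\phi_{sj}A_j\Big|\le k\,e^{\omega_s/2}\log n\le e^{\omega_s}/2,
\]
by~\eqref{eq:range} and $\omega_s\ge\theta_0$. Apply Lemma~\ref{lem:shift} to each
factor, with $\varsigma=e^{\omega_s}$. It gives $p\le q\exp(2\sum_s\omega_s)$ on
$\mathcal E$, and therefore
\begin{equation}\label{eq:PQ}
 \PP(\mathcal E)\le\exp\Big(2\sum_{s<t_*}\omega_s\Big)\,
 \QQ\big(b_j(t_j)\ge\beta\text{ for all }j\in D\big).
\end{equation}

\emph{The reference probability.} Order $D$ by nondecreasing $t_j$. For $j\in D$, let
$\mathcal F_j$ be generated by $A_{J^c}$, the locations outside $D$, the locations of
the blocks that precede $j$, and $y_{<t_j}$. A factor of $q$ with $s<t_j$ involves the
location of a block $j'\in D$ only if $t_{j'}\le s$, and such a block precedes $j$.
Under $\QQ$, the location $U_j$ is therefore uniform given $\mathcal F_j$.

The unit vectors $v_1,\dots,v_{t_j}$ are $\mathcal F_j$-measurable. Hence
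\[
 \E_\QQ\big[e^{b_j(t_j)}\mid\mathcal F_j\big]
 =1+\sigma^2\sum_{s\le t_j}\sum_{u\in[N]}v_s(j,u)^2\le1+m\sigma^2\le e^{\theta_0}.
\]
By Markov's inequality, $\QQ(b_j(t_j)\ge\beta\mid\mathcal F_j)\le e^{\theta_0-\beta}$.
The corresponding events for the preceding blocks belong to $\mathcal F_j$. So the last
probability in~\eqref{eq:PQ} is at most $e^{-|D|(\beta-\theta_0)}$.\qed

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

With probability $1-o(1)$, we have $|A_j|\le\log n$ for all $j$. We intersect all
events below with this one.

\emph{Case $\mu\le k$.} Here $M\ge10^4\mu$. Fix $i$, and suppose that the set $D$ of
blocks $j\notin J$ for which $(j,i)$ is irregular has more than $k/10$ elements. Then
the event of Lemma~\ref{lem:change} holds for this $D$, with $t_j=\tau_{ji}$,
$\omega_s=\theta_i$ and $\beta=M\theta_i/2$. There are at most
$(m+1)^k\le e^{k\theta_0}$ choices of $D$ and $(t_j)_{j\in D}$. By a union bound, the
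probability is at most
\[
 \exp\Big(k\theta_i\Big[1+2\mu-\frac{M/2-1}{10}\Big]\Big)\le e^{-\theta_0}.
\]
Summing over the $R\le\ell$ values of $i$ gives $o(1)$.

\emph{Case $\mu>k$.} Here $M=10^4k^2$, so every $\theta_i$ is an integer. Apply
Lemma~\ref{lem:change} with $D=\{j\}$, $t_j=t$, integers $\omega_s\ge\theta_0$, and
$\beta=3\theta_0+3\sum_{s<t}\omega_s$. The resulting bound is
$e^{-2\theta_0}\prod_{s<t}e^{-\omega_s}$. Since $\sum_{\omega\ge\theta_0}e^{-\omega}\le1$,
its sum over all $j$, $t$ and integer sequences $(\omega_s)$ is at most
$kme^{-2\theta_0}=o(1)$. So, with probability $1-o(1)$, all $j\notin J$ and $t\in[m]$
satisfy
\[
 b_j(t)\le3\theta_0+3\sum_{s<t}\omega_{js},
 \qquad\text{where }\omega_{js}:=\max\{\theta_0,\lceil a_j(s)\rceil\}.
\]
If $s<\tau_{ji}$, then $\omega_{js}\le\theta_i$. Summing two geometric series gives
\[
 \sum_{i=0}^{R-1}\frac{b_j(\tau_{ji})}{\theta_i}
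 \le3\sum_{i\ge0}\frac{\theta_0}{\theta_i}
 +3\sum_{s<m}\ \sum_{i:\,\theta_i\ge\omega_{js}}\frac{\omega_{js}}{\theta_i}
 \le6+6(m-1)=6m .
\]
Each irregular index contributes more than $M/2$ to the left-hand side. The number of
irregular indices of block $j$ is therefore at most
\[
 \frac{12m}M\le\frac{12\,\ell}{10^4k}\le\frac{\ell}{30\log(10^4k^2)}\le\frac R{10}.
\]
The middle inequality holds because $360\log(10^4k^2)\le10^4k$ for all $k\ge1$. Summing
over $j\notin J$ completes the proof.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

Let $r_j$ be the number of indices $0\le i<R$ for which $(j,i)$ is regular. Suppose that
$\mathcal S$ holds. A regular index $i$ has
$b_j(\tau_{ji})\le\theta_{i+1}/2<\log n\le b_j(m)$. Hence $\tau_{ji}<m$, and so
$a_j(\tau_{ji})>\theta_i$. If $i<i'$ are both regular, then
\[
 a_j(\tau_{ji'})>\theta_{i+1}\ge b_j(\tau_{ji})+\theta_{i+1}/2\ge b_j(\tau_{ji})+2\log k .
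\]
Since $a_j\le b_j$, this forces $\tau_{ji}<\tau_{ji'}$, and block $j$ is refreshed in
$(\tau_{ji},\tau_{ji'}]$. Consecutive regular indices give disjoint windows, so
$f_j\ge r_j-1$. By Lemma~\ref{lem:windows},
\begin{equation}\label{eq:inside}
 \one_{\mathcal S}\sum\nolimits_{j\in J}r_j\le k+49\,m\log_2(2k)\le50\,m\log_2(2k).
\end{equation}

Now let $J$ be a uniformly random subset of $[k]$, independent of everything else. The
event $\mathcal S$ does not depend on $J$, and $r_j$ depends on $J$ only through
$J\setminus\{j\}$. So $\one_{\mathcal S}\,r_j$ is independent of whether $j\in J$.
Together with Lemmas~\ref{lem:reduce} and~\ref{lem:regular}, this gives
\[
 \E\Big[\one_{\mathcal S}\sum_{j\in J}r_j\Big]
 =\E\Big[\one_{\mathcal S}\sum_{j\notin J}r_j\Big]
 \ge\frac35\cdot\frac{kR}2-\frac{kR}{10}-o(kR)\ge\frac{kR}6 .
\]
Comparing with~\eqref{eq:inside}, we get $R\le300\,\mu\log_2(2k)$.

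Recall that $R\ge\ell/(3\log M)$, that $\log M=O(\log(2\min\{\mu,k\}))$, and that
$\mu\ge1$. With $\lambda=\lambda(n,k)$, it follows that
\[
 \lambda\le C\mu\log\big(2\min\{\mu,k\}\big).
\]
If $\mu\le\lambda$, this gives $\mu\ge\Gamma(n,k)/C$. If $\mu>\lambda$, then
$\mu\ge\Gamma(n,k)\log2$ directly from~\eqref{eq:Gamma}. In both cases,
$m^*(n,k,1)=m-1\ge k\mu/2\ge c\,k\,\Gamma(n,k)$.\qed

\end{document}
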